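# EULER–LAGRANGE CONDITIONS FOR DISSIPATIVE DIFFERENTIAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove necessary conditions for a $W^{1,1}$-local minimum in problems governed by differential inclusions whose right-hand side need not be pseudo-Lipschitz at any point of the optimal arc. The Lipschitz estimate is required only modulo dissipative terms acting along a finite set of directions. This covers the one-sided Lipschitz condition with any positive angular margin. The right-hand side is also assumed to be either uniformly continuous in the state (it may then be nonconvex and unbounded), or convex valued and integrably bounded (it may then be discontinuous, and the maximum principle involves a lower Hamiltonian). The adjoint arc has bounded variation, is dominated by its terminal value, and satisfies an extension of the partially convexified Euler inclusion containing measures of prescribed sign. When the set of directions is empty, the result is Ioffe's theorem for nonconvex inclusions. Examples show that jumps and singular continuous parts of the adjoint arc cannot be avoided, and that the conclusion fails under the plain one-sided Lipschitz condition.

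## 1. Introduction

Our subject is the minimization of a function of the end points over the solutions of a differential inclusion

$$\dot x\in F(t,x).\tag{1.1}$$

The standard first order description of a minimizer $x_*(\cdot)$ uses an absolutely continuous adjoint arc $p(\cdot)$. Besides a transversality condition, this arc satisfies the Euler inclusion

$$\dot p(t)\in\operatorname{conv}\{w:\ (w,p(t))\in N(\operatorname{Graph}F(t,\cdot),(x_*(t),\dot x_*(t)))\}\quad\text{a.e.},\tag{1.2}$$

where $N$ is the limiting normal cone, and the maximum principle

$$p(t)\cdot\dot x_*(t)=H(t,x_*(t),p(t))\quad\text{a.e.},\qquad H(t,x,p)=\sup\{p\cdot y:\ y\in F(t,x)\}.\tag{1.3}$$

Loewen and Rockafellar [16] proved these conditions for unbounded convex valued $F$, and Mordukhovich [18] obtained (1.2) for bounded nonconvex $F$. That (1.2) and (1.3) hold together without convexity was shown by Ioffe [13, Theorem 1] and by Vinter and Zheng [21]. Ioffe's theorem assumes that $F(t,\cdot)$ is integrably sub-Lipschitz, and his paper asks how far requirements of this kind can be relaxed.

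Much of the later progress consisted in localizing the requirement. Clarke's stratified conditions [5] need a Lipschitz estimate only for velocities in a prescribed ball about $\dot x_*(t)$, together with a tempered growth condition. They were extended to state constraints in [3] and developed further in [14]. All these theorems keep the pseudo-Lipschitz property of $F(t,\cdot)$ at $(x_*(t),\dot x_*(t))$ for almost every $t$.

Simple stable systems lack this property. Examples are $\dot x=u-x^{1/3}$, a network of tanks obeying Torricelli's law, and a body subject to dry friction. What they satisfy is the *one-sided Lipschitz condition*: for every $y\in F(t,x)$ and every $x'$ there is a $y'\in F(t,x')$ with

$$(y'-y)\cdot(x'-x)\le k(t)|x'-x|^2.\tag{1.4}$$

Stability, relaxation and discretization are well understood under (1.4) and its variants [9, 10, 15]. Necessary conditions have been derived in this setting for the discretized problems [19]. In continuous time there are maximum principles for systems with an explicit monotone term, such as variational inequalities and sweeping processes [2, 4, 6, 7]. We know of no counterpart of (1.2), (1.3) for a general inclusion under a one-sided hypothesis.

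Adjoint arcs of bounded variation also appear in the Dubovitskii–Milyutin theory of nonregular mixed constraints; see [8]. There the extra measure is one of the multipliers and enters the nontriviality condition. A rule of that type would say nothing about $\dot x=-x^{1/3}$ at the origin. The normals $(w,0)$ to the graph fill a line, so two opposite measures may cancel while all other multipliers vanish. In the dissipative case the measures have to be estimated by $p$ itself.

We obtain such an estimate under the hypothesis that

$$F(t,x)\subset F(t,x+h)+k(t)|h|B+\sum_{j=1}^m\mathbb R_+(a_j\cdot h)\,a_j\tag{1.5}$$

for some finite set of unit vectors $a_j$. As in [13], the constant may in fact grow linearly with the velocity. The vectors $a_j$ need not be linearly independent, and no bound is placed on the coefficients in the last sum. For $m=0$ this is the Lipschitz condition. If $a_j$ were allowed to range over the whole sphere, it would be essentially (1.4).

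Theorem 1 gives necessary conditions under (1.5), provided $F$ is either uniformly continuous in $x$ or convex valued and integrably bounded. It contains Theorem 1 of [13] as the case $m=0$. Theorem 2 treats, with the same proviso, the condition obtained by adding $c|y'-y||x'-x|$ to the left side of (1.4). It holds for every $c\in(0,1)$, and an example shows that it is false for $c=0$. Our hypotheses are not localized in the velocity, so the theorems do not contain the stratified conditions of [5].

The proof starts from Ekeland's principle and the penalization of the dynamics used in [13], combined with a decoupling of the state in the manner of Clarke [5]. The difficulty is that the error in Ekeland's principle enters the adjoint equation multiplied by unbounded coefficients. The approximate adjoint arcs therefore have no evident bound on their variation. We show that they are nevertheless uniformly close to arcs of uniformly bounded variation. This rests on an estimate for linear systems which is a close relative of known results on the Skorokhod problem in a polyhedron [11] and on products of projections [12, 17].

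Section 2 contains the statements and Section 3 the auxiliary facts. Approximate multipliers are constructed in Section 4. Theorems 1 and 2 are proved in Sections 5 and 6. Section 7 gives an application and four examples.

## 2. Statements of the main theorems

We write $|x|$ and $x\cdot y$ for the Euclidean norm and inner product, $\rho(x,C)$ for the distance to a set, $B$ for the closed unit ball, and $B(x,r)=x+rB$. The space $W^{1,1}$ of absolutely continuous functions on $[0,1]$ has the norm $|x(0)|+\|\dot x\|_1$. The symbols $\partial$ and $N$ denote the limiting subdifferential and normal cone, and

$$N_F(t,x,y)=N(\operatorname{Graph}F(t,\cdot),(x,y)).$$

The problem is

$$\text{minimize } l(x(0),x(1))\quad\text{subject to}\quad \dot x(t)\in F(t,x(t))\ \text{a.e.},\quad (x(0),x(1))\in S.\tag{P}$$

Fix an admissible arc $x_*(\cdot)$ and put $c_*=(x_*(0),x_*(1))$. The standing hypotheses are:

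- **(H₁)** $l$ is Lipschitz near $c_*$.
- **(H₂)** $S\subset\mathbb R^{2n}$ is closed.
- **(H₃)** $\operatorname{Graph}F(t,\cdot)$ is closed for almost every $t$, and $\operatorname{Graph}F$ is measurable for the product of the Lebesgue and Borel $\sigma$-algebras.

For a finite, possibly empty, set $\mathcal A=\{a_1,\dots,a_m\}$ of unit vectors let

$$D(h)=\Big\{\sum_j b_j(a_j\cdot h)a_j:\ b_j\ge0\Big\}.$$

The main hypothesis refers to a closed interval $\Delta\subset[0,1]$.

- **(D$_{\mathcal A}$)** There are $\varepsilon>0$, $\beta\ge0$ and a summable $k(t)\ge0$ such that, for almost every $t\in\Delta$, all $x,x'\in B(x_*(t),\varepsilon)$ and all $y\in F(t,x)$,
$$y\in F(t,x')+\big(k(t)+\beta|y-\dot x_*(t)|\big)|x'-x|B+D(x'-x).$$

Thus (D$_\emptyset$) is the sub-Lipschitz hypothesis (H₅) of [13]. We also need one of the next two conditions. In each of them $\varepsilon>0$ and $k_0(t)\ge1$ is summable, and the requirement applies for almost every $t\in[0,1]$ and all $x,x'\in B(x_*(t),\varepsilon)$.

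- **(U)** There is a finite nondecreasing function $\omega$, with $\omega(\tau)\to0$ as $\tau\to0$, such that
$$\rho(y,F(t,x'))\le\big(k_0(t)+|y-\dot x_*(t)|\big)\,\omega(|x'-x|)\qquad\text{for all }y\in F(t,x).$$
- **(C)** $F(t,x)$ is a nonempty convex subset of $k_0(t)B$.

Condition (U) follows from (D$_\emptyset$) on $[0,1]$. It also holds if $F$ is Hausdorff continuous in $x$ and bounded by a summable function $r(t)$ near $x_*(\cdot)$. Indeed, let $\omega(t,\cdot)$ be the modulus of continuity of $F(t,\cdot)$ and choose $\tau_i\downarrow0$ with $\int\omega(t,\tau_i)\,dt\le4^{-i}$. Then $k_0=1+2r+\sum_i2^i\omega(\cdot,\tau_i)$ will do.

Three objects associated with $\mathcal A$ enter the adjoint relation.

- $Y(p)$ is the linear span of those $a_j$ for which $a_j\cdot p=0$.
- $W(t,p)$ is the set of $w$ for which there are sequences $(x_i,y_i)\to(x_*(t),\dot x_*(t))$ in $\operatorname{Graph}F(t,\cdot)$ and $(w_i,q_i)\in N_F(t,x_i,y_i)$ with
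$$q_i\to p,\qquad \rho(w_i-w,Y(p))\to0.$$
- $\mathcal M$ is the smallest closed multiplicative semigroup of matrices containing $I$ and all $I-\theta a_ja_j^T$ with $0\le\theta\le1$. It is a compact set of matrices of norm at most one.

If $Y(p)=\{0\}$, then $W(t,p)=\{w:(w,p)\in N_F(t,x_*(t),\dot x_*(t))\}$, which is the set in (1.2).

For a function $p$ of bounded variation, $d^cp$ denotes the nonatomic part of the measure $dp$. We call $p$ an **Euler arc on $\Delta$ relative to $\mathcal A$** if there are a summable $w(\cdot)$ and finite nonatomic signed measures $\mu_j$ on $\Delta$ such that

$$d^cp=w(t)\,dt+\sum_ja_j\,d\mu_j,\qquad w(t)\in\operatorname{conv}W(t,p(t))\ \text{ a.e.},\tag{2.1}$$

$$(a_j\cdot p(t))\,d\mu_j\ge0,\qquad j=1,\dots,m,\tag{2.2}$$

$$p(t-)\in\mathcal M\,p(t),\qquad p(t)\in\mathcal M\,p(t+).\tag{2.3}$$

In (2.3) the one-sided limits are taken within $\Delta$, wherever they make sense. An Euler arc relative to the empty set is exactly an absolutely continuous solution of (1.2).

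**Theorem 1.** *Assume (H₁)–(H₃), one of (U) and (C), and (D$_{\mathcal A}$) on $[0,1]$ for some finite $\mathcal A$. Let $x_*(\cdot)$ be a local minimum in (P) for the $W^{1,1}$-norm. Then there are $\lambda\ge0$ and a function $p:[0,1]\to\mathbb R^n$ of bounded variation with the following properties.*

*(a) $\lambda+|p(1)|>0$, and*
$$|p(t)|\le|p(t')|\exp\int_t^{t'}k(\tau)\,d\tau\qquad\text{for }t\le t'.$$

*(b) $(p(0),-p(1))\in\lambda\partial l(c_*)+N(S,c_*)$.*

*(c) Under (U), the maximum principle (1.3) holds. Under (C), for almost every $t$,*
$$p(t)\cdot\dot x_*(t)\ \ge\liminf_{\substack{(x,y)\to(x_*(t),\dot x_*(t))\\ y\in F(t,x)}}H(t,x,p(t)),\tag{2.4}$$
*where $(x,y)=(x_*(t),\dot x_*(t))$ is allowed in the lower limit.*

*(d) $p$ is an Euler arc on $[0,1]$ relative to $\mathcal A$. Moreover, whenever (D$_{\mathcal A'}$) holds on a closed interval $\Delta$, with any finite $\mathcal A'$ and any $\varepsilon,\beta,k$, the same $p$ is an Euler arc on $\Delta$ relative to $\mathcal A'$.*

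For $\mathcal A=\emptyset$ this is Theorem 1 of [13]. In general, (d) shows that $p$ is absolutely continuous and satisfies (1.2) on every interval where the hypothesis of [13] holds. Inequality (2.4) gives (1.3) at almost all $t$ for which $F(t,\cdot)$ is lower semicontinuous at $x_*(t)$.

The measures play no part in the nontriviality condition. If the right end point is free, (a) and (b) give $\lambda>0$. If (D$_\emptyset$) holds near $t=1$, then either $\lambda>0$ or $p$ is nonzero on an interval.

The second theorem involves no distinguished directions. Its hypothesis is:

- **(M)** There are $c\in(0,1)$, $\varepsilon>0$, $\beta\ge0$ and a summable $k(t)\ge0$ such that, for almost every $t$, all $x,x'\in B(x_*(t),\varepsilon)$ and all $y\in F(t,x)$, some $y'\in F(t,x')$ satisfies
$$(y'-y)\cdot(x'-x)+c|y'-y||x'-x|\le\big(k(t)+\beta|y-\dot x_*(t)|\big)|x'-x|^2.$$

**Theorem 2.** *Assume (H₁)–(H₃), (M), and one of (U) and (C). Let $x_*(\cdot)$ be a local minimum in (P) for the $W^{1,1}$-norm. Then there are $\lambda\ge0$ and $p$ of bounded variation, with $\lambda+|p(1)|>0$, which satisfy (b) and (c) of Theorem 1 and*
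$$d^cp=w(t)\,dt+d\nu,\qquad w(t)\in\operatorname{conv}\{w:(w,p(t))\in N_F(t,x_*(t),\dot x_*(t))\}\ \text{ a.e.}$$
*Here $w(\cdot)$ is summable and $\nu$ is a nonatomic vector measure with $p\cdot d\nu\ge0$. The jumps satisfy $|p(t-)|\le|p(t)|\le|p(t+)|$. On every closed interval where (D$_\emptyset$) holds, $p$ is absolutely continuous and satisfies (1.2).*

**Problems.** The following questions are not settled here.

1. Can $W(t,p)$ always be replaced by the set in (1.2), as it is in Theorem 2?
2. Can (D$_{\mathcal A}$) be restricted to a ball of velocities, as in [5]?
3. Under what conditions may linearly dependent directions $a_j$ vary with $(t,x)$?

## 3. The apparatus: normal cones and dissipative linear systems

### 3.1. Known facts

We use the following rules, and the standard measurable selection theorems, from [20]. The mappings $N(Q,\cdot)$, for a closed set $Q$, and $\partial g$, for a Lipschitz function $g$, have closed graphs. If a sum of Lipschitz functions $g_r$ has a local minimum on $Q$ at $z$, then $0\in\sum\partial g_r(z)+N(Q,z)$. For $g^+=\max\{g,0\}$, each element of $\partial g^+(z)$ lies in $\lambda\partial g(z)$ for some $\lambda\in[0,1]$, with $\lambda=1$ if $g(z)>0$.

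Ekeland's principle is used in this form. Let $g\ge0$ be finite and lower semicontinuous on a complete metric space. Given a starting point $z_0$ and a slope $\kappa>0$, there is a $z_1$ with

$$g(z_1)+\kappa d(z_1,z_0)\le g(z_0),\qquad g(z)+\kappa d(z,z_1)\ge g(z_1)\ \text{ for all }z.$$

We also need two facts about sequences in $L^1(\Delta,\mathbb R^N)$.

- *Biting lemma* (see [8, Lemma 2]). A bounded sequence has a subsequence $g_i$ for which there are sets $E_i$, with $\sum\operatorname{meas}E_i<\infty$, such that the functions $g_i\mathbf 1_{\Delta\setminus E_i}$ are uniformly integrable.
- *Weak limits and cluster points* [1]. If a uniformly integrable sequence $g_i$ converges weakly to $g$, then for almost every $t$ the vector $g(t)$ lies in the convex hull of the cluster points of $g_i(t)$.

### 3.2. A linear estimate

Given summable functions $b_j\ge0$ on $[t_0,t_1]$, put $A(t)=\sum_jb_j(t)a_ja_j^T$. What matters in the next proposition is that the constant does not depend on the $b_j$. Parts (i) and (ii) are continuous time analogues of the results in [17] and [12]. The use of a convex function adapted to the intersections of the hyperplanes comes from the theory of the polyhedral Skorokhod problem (cf. [11]).

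**Proposition 1.** *There is a constant $C_{\mathcal A}$, depending only on $\mathcal A$, for which the following hold.*

*(i) If $\dot z=-\sum_jb_j(a_j\cdot z+\eta_j)a_j$, where the $\eta_j$ are measurable with $|\eta_j(t)|\le1$, and $z(t_0)=0$, then $|z(t)|\le C_{\mathcal A}$.*

*(ii) If $\dot z=A(t)z+f(t)$ with $f$ summable, then*
$$\sum_j\int_{t_0}^{t_1}b_j|a_j\cdot z|\,dt\le C_{\mathcal A}\big(|z(t_1)|+\|f\|_1\big).$$

*(iii) For $z$ as in (ii) and $t\le t'$, we have $\rho(z(t),\mathcal Mz(t'))\le\int_t^{t'}|f|\,d\tau$.*

*Proof.* We may assume $\mathcal A\ne\emptyset$.

(i) Let $\mathcal X$ be the finite family consisting of $\mathbb R^n$ and all intersections of the hyperplanes $a_j^\perp$. Let $P_X$ be the orthogonal projection onto $X$, and let $\theta$ be the least nonzero value of $|P_Xa_j|$ over all $X\in\mathcal X$ and all $j$. Define

$$r_n=0,\qquad r_{d-1}^2=r_d^2+\Big(\frac{r_d+1}{\theta}\Big)^2,\qquad \Psi(z)=\max_{X\in\mathcal X}\big(|P_Xz|^2+r_{\dim X}^2\big),$$

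with $r_d\ge0$. Suppose that the maximum is attained at $X$, and let $d=\dim X$. Comparison with $\mathbb R^n$ gives $|z-P_Xz|\le r_d$. If $P_Xa_j\neq0$, comparison with $X'=X\cap a_j^\perp$ gives

$$\frac{(a_j\cdot P_Xz)^2}{|P_Xa_j|^2}=|P_Xz|^2-|P_{X'}z|^2\ge r_{d-1}^2-r_d^2,$$

so that $|a_j\cdot P_Xz|\ge r_d+1$. The number $a_j\cdot z+\eta_j$ differs from $a_j\cdot P_Xz$ by at most $r_d+1$. Hence

$$(a_j\cdot z+\eta_j)(a_j\cdot P_Xz)\ge0.$$

This inequality is trivial if $P_Xa_j=0$. Thus $P_Xz\cdot\dot z\le0$ whenever $X$ attains the maximum, and the absolutely continuous function $\Psi(z(t))$ does not increase. It follows that $|z|^2\le\Psi(z)\le\Psi(0)\le r_0^2$. Take $C_{\mathcal A}=r_0$.

(ii) Let $u$ solve the equation in (i) with $\eta_j=-\operatorname{sign}(a_j\cdot z)$ and $u(t_0)=0$. Since $A$ is symmetric,

$$\frac d{dt}(u\cdot z)=\sum_jb_j|a_j\cdot z|+u\cdot f.$$

Integrate and use $|u|\le C_{\mathcal A}$.

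(iii) For $t\le t'$, let $M(t,t')$ be the matrix carrying the value at $t'$ of a solution of $\dot z=Az$ to its value at $t$. For $b\ge0$ we have

$$\exp(-ba_ja_j^T)=I-(1-e^{-b})a_ja_j^T\in\mathcal M.$$

By the Lie product formula, $M(t,t')\in\mathcal M$ if the $b_j$ are step functions. By approximation in $L^1$, this is true in general. It remains to write

$$z(t)=M(t,t')z(t')-\int_t^{t'}M(t,\tau)f(\tau)\,d\tau.\qquad\blacksquare$$

## 4. Approximate multipliers

Dissipativity is not used in this section. Two features of (4.3) below will be essential: the error is uniform in $t$, and $y'$ need not be close to $y(t)$.

**Proposition 2.** *Assume (H₁)–(H₃) and one of (U) and (C), and let $x_*(\cdot)$ be a $W^{1,1}$-local minimum in (P). For every $\delta>0$ there are $\lambda\ge0$, $p\in W^{1,1}$, $c\in S$ and measurable $\xi,y$ with $y(t)\in F(t,\xi(t))$ a.e., such that*

$$|c-c_*|,\ \|\xi-x_*\|_\infty,\ \|y-\dot x_*\|_1\le\delta,\qquad \tfrac12\le\max\{\lambda,\|p\|_\infty\}\le2,\tag{4.1}$$

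$$(p(0),-p(1))\in\lambda\partial l(c)+N(S,c)+\delta B,\tag{4.2}$$

*and, for almost every $t$,*

$$\dot p(t)\cdot(\xi'-\xi(t))+p(t)\cdot(y'-y(t))\le\delta\big(|\xi'-\xi(t)|+|y'-y(t)|\big)\tag{4.3}$$

*for all $\xi'$ in a neighborhood of $\xi(t)$, which may depend on $t$, and all $y'\in F(t,\xi')$.*

The proof occupies the rest of the section.

### 4.1. Two applications of Ekeland's principle

Modifying $l$ away from $c_*$, we may assume it Lipschitz on $\mathbb R^{2n}$. Decrease the $\varepsilon$ of (U) or (C) so that $x_*$ is optimal in its $W^{1,1}$-ball of radius $\varepsilon$. Fix $0<\kappa\le\min\{1/6,\varepsilon/4,\delta/5\}$. Put

$$\Lambda(t,y)=k_0(t)+|y-\dot x_*(t)|\ \text{ under (U)},\qquad \Lambda(t,y)=k_0(t)\ \text{ under (C)}.$$

Let $Z$ be the set of $z=(c,v,\xi,y)$, where $c=(c^0,c^1)\in S$ and $v,\xi,y\in L^1$ satisfy

$$y(t)\in F(t,\xi(t)),\qquad|\xi(t)-x_*(t)|\le\varepsilon\quad\text{a.e.}$$

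It is complete in the metric

$$d(z,z')=|c-c'|+\|v-v'\|_1+\|\xi-\xi'\|_1+\|y-y'\|_1.$$

Write $x_z(t)=c^0+\int_0^tv\,d\tau$. The conditions $\xi=x_z$ and $x_z(1)=c^1$ define a closed subset $Z_0$, which contains $z_*=(c_*,\dot x_*,x_*,\dot x_*)$. Set

$$\Phi(z)=\big(l(c)-l(c_*)+\kappa^2\big)^++\|v-y\|_1.$$

By the optimality of $x_*$,

$$\Phi(z)>0\quad\text{if }z\in Z_0\text{ and }d(z,z_*)\le\varepsilon.\tag{4.4}$$

Since $\Phi(z_*)=\kappa^2$, Ekeland's principle on $Z_0$ gives $\bar z$ with

$$d(\bar z,z_*)\le\kappa,\qquad 0<\Phi(\bar z)\le\kappa^2,\qquad \Phi(z)+\kappa d(z,\bar z)\ge\Phi(\bar z)\ \text{ on }Z_0.\tag{4.5}$$

For $s\ge1$ consider the finite, lower semicontinuous penalty

$$Q_s(z)=s|x_z(1)-c^1|^2+s\int_0^1\Lambda(t,y(t))|x_z(t)-\xi(t)|^2dt.$$

Apply Ekeland's principle to $\Phi+Q_s$ on $Z$, starting from $\bar z$ with slope $2\kappa$. We obtain $z_s=(c_s,v_s,\xi_s,y_s)$ which minimizes $\Phi+Q_s+2\kappa d(\cdot,z_s)$ and satisfies

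$$\Phi(z_s)+Q_s(z_s)+2\kappa d(z_s,\bar z)\le\Phi(\bar z).\tag{4.6}$$

In particular $d(z_s,z_*)\le3\kappa/2$. We write $x_s$ for $x_{z_s}$.

**Claim.** *$\Phi(z_s)>0$ for all large $s$.*

Suppose that $\Phi(z_s)=0$, and hence $v_s=y_s$, along a sequence $s\to\infty$.

Under (C) the $y_s$ are dominated by $k_0$. Along a subsequence, $c_s\to c$, $y_s\to y$ weakly in $L^1$, and $x_s\to x$ uniformly. By (4.6) we have $x(1)=c^1$, and we may assume that $\xi_s\to x$ a.e. The mapping $F(t,\cdot)$ has closed graph and is bounded and convex valued, so Mazur's theorem gives $y(t)\in F(t,x(t))$ a.e. Then $z=(c,y,x,y)\in Z_0$ satisfies $d(z,z_*)\le3\kappa/2$ and $\Phi(z)=0$, contrary to (4.4).

Under (U) put $x_s'(t)=x_s(t)+t(c_s^1-x_s(1))$. By (4.6), $\|x_s'-x_s\|_\infty\le\kappa/\sqrt s$. Let $y_s'(t)$ be a measurable nearest point to $y_s(t)$ in $F(t,x_s'(t))$. For any $\tau>0$ and all large $s$, (U) and (4.6) give

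$$\|y_s'-y_s\|_1\le\int_0^1\Lambda(t,y_s)\,\omega(|x_s'-\xi_s|)\,dt\le\omega(2\tau)\big(\|k_0\|_1+2\kappa\big)+\omega(2\varepsilon)\frac{\kappa^2}{s\tau^2}.$$

So the points $z_s'=(c_s,\dot x_s',x_s',y_s')\in Z_0$ satisfy $d(z_s',z_s)\to0$ and $\Phi(z_s')\to0$. By (4.5) and (4.6),

$$\Phi(\bar z)\le\Phi(z_s')+\kappa d(z_s',\bar z)\le\tfrac12\Phi(\bar z)+o(1),$$

which is impossible. The claim is proved.

### 4.2. Optimality conditions at $z_s$

Fix a large $s$ and omit it from the notation. Define $p\in W^{1,1}$ by

$$\dot p(t)=2s\Lambda(t,y(t))(x(t)-\xi(t)),\qquad p(1)=2s(c^1-x(1)).$$

If $(c,v)$ receives an increment $(\hat c,\hat v)$ while $\xi,y$ stay fixed, integration by parts shows that $Q_s$ changes by

$$-p(0)\cdot\hat c^0+p(1)\cdot\hat c^1-\int_0^1p\cdot\hat v\,dt+O\big((|\hat c|+\|\hat v\|_1)^2\big).\tag{4.7}$$

Varying only $c\in S$, we get (4.2) with error $2\kappa$ and with some $\lambda\in[0,1]$. Moreover, $\lambda=1$ if the first term of $\Phi(z)$ is positive.

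Next we show that, for almost every $t$, the triple $(v(t),\xi(t),y(t))$ minimizes

$$\begin{aligned}\varphi_t(v',\xi',y')={}&-p(t)\cdot v'+|v'-y'|+s\Lambda(t,y')|x(t)-\xi'|^2\\&+2\kappa\big(|v'-v(t)|+|\xi'-\xi(t)|+|y'-y(t)|\big)\end{aligned}$$

over $v'\in\mathbb R^n$, $\xi'\in B(x_*(t),\varepsilon)$ and $y'\in F(t,\xi')$.

If not, some measurable triple lowers $\varphi_t$ by at least $\sigma>0$ on a set $E_0$ of positive measure. Shrinking $E_0$, we may assume that both triples, $k_0$ and $\dot x_*$ are bounded on it. Use the new triple on a subset of $E_0$ of small measure $e$. The arc $x$ changes uniformly by $O(e)$. The function $2s\Lambda(t,y)(x-\xi)$, computed with the old $x$, changes by $O(e)$ in $L^1$. By (4.7), the change in $\Phi+Q_s+2\kappa d(\cdot,z)$ is therefore at most $-\sigma e+O(e^2)$. This contradicts the minimality of $z$.

Minimality in $v'$ gives $|p(t)|\le1+2\kappa$. It also gives $|p(t)|\ge1-2\kappa$ almost everywhere on the set where $v(t)\neq y(t)$. Together with the claim, this proves the last relation in (4.1).

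### 4.3. Completion of the proof

Taking $v'=v+y'-y$ in $\varphi_t$, and suppressing $t$, we find

$$p\cdot(y'-y)\le s\Lambda(y')|x-\xi'|^2-s\Lambda(y)|x-\xi|^2+4\kappa|y'-y|+2\kappa|\xi'-\xi|.\tag{4.8}$$

First let $\xi'=x$, and let $y'$ be nearest to $y$ in $F(t,x)$. With $\tau=|x-\xi|\le2\varepsilon$ we get $s\Lambda(y)\tau^2\le2|y'-y|+\tau$. Therefore

$$s\tau^2\le2\omega(\tau)+\tau\ \text{ under (U)},\qquad s\tau^2\le4+\tau\ \text{ under (C)}.$$

In both cases $\tau\to0$ as $s\to\infty$, uniformly for almost all $t$. Under (U) it follows that $s\tau^2\to0$ uniformly as well. We take $s$ so large that $\tau\le\kappa$ and, under (U), $s\tau^2\le\kappa/2$. Then $|\xi-x_*|\le5\kappa/2<\varepsilon$, and (4.1) is established.

Now all $\xi'$ close to $\xi$ are allowed in (4.8). If they are close enough, then

$$s\big(\Lambda(y')-\Lambda(y)\big)|x-\xi'|^2\le\kappa|y'-y|\qquad\text{for every }y',$$

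$$s\Lambda(y)\big(|x-\xi'|^2-|x-\xi|^2\big)\le-\dot p\cdot(\xi'-\xi)+\kappa|\xi'-\xi|.$$

Substitution in (4.8) gives (4.3) with the constant $5\kappa\le\delta$. ∎

## 5. Proof of Theorem 1

### 5.1. Correction of the approximate adjoint arc

**Proposition 3.** *Let (D$_{\mathcal A}$) hold on $\Delta=[t_0,t_1]$ with data $\varepsilon,\beta,k$. Let $p,\xi,y$ be as in Proposition 2 with $\delta<\varepsilon$. Then there are summable $f$ and $b_j\ge0$, and measurable $\eta_j$ with $|\eta_j|\le2\delta$, such that almost everywhere on $\Delta$*

$$\dot p=f+\sum_jb_j(a_j\cdot p+\eta_j)a_j,\qquad |f|\le R:=\big(k+\beta|y-\dot x_*|\big)(|p|+\delta)+\delta.\tag{5.1}$$

*The solution $\tilde p$ of*

$$\dot{\tilde p}=f+\sum_jb_j(a_j\cdot\tilde p)a_j,\qquad\tilde p(t_1)=p(t_1),\tag{5.2}$$

*satisfies*

$$\max_\Delta|p-\tilde p|\le2C_{\mathcal A}\delta,\qquad\sum_j\int_\Delta b_j|a_j\cdot\tilde p|\,dt\le C_{\mathcal A}\Big(|p(t_1)|+\int_\Delta R\,dt\Big).\tag{5.3}$$

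*Proof.* Fix a $t$ at which (4.3) and (D$_{\mathcal A}$) hold. Let $J=\{j:|a_j\cdot p|<\delta\}$ and

$$K=\{h:\ a_j\cdot h=0\text{ for }j\in J,\quad(a_j\cdot p)(a_j\cdot h)\ge0\text{ for }j\notin J\}.$$

If $h\in K$ and $d=\sum_j\gamma_j(a_j\cdot h)a_j$ with $\gamma_j\ge0$, then

$$p\cdot d=\sum_{j\notin J}\gamma_j|a_j\cdot h||a_j\cdot p|\ge\delta|d|.\tag{5.4}$$

Take $h\in K$ and apply (D$_{\mathcal A}$) to $\xi$ and $\xi'=\xi-\tau h$ with a small $\tau>0$. Since $D(-\tau h)=-D(h)$, there is a $y'\in F(t,\xi')$ with

$$y'-y=d+e,\qquad d\in D(h),\qquad |e|\le\big(k+\beta|y-\dot x_*|\big)\tau|h|.$$

Insert this in (4.3). By (5.4), the terms containing $d$ may be discarded, however large $d$ is. What remains is

$$\dot p\cdot h\ge-R|h|\qquad\text{for all }h\in K.\tag{5.5}$$

By Farkas' lemma, the positive dual cone of $K$ is

$$K^+=\Big\{\sum_j\alpha_ja_j:\ \alpha_j(a_j\cdot p)\ge0\text{ for }j\notin J\Big\}.$$

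Let $f$ be the difference between $\dot p$ and its projection onto $K^+$. Then $-f\in K$ and $\dot p\cdot f=|f|^2$, so (5.5) gives $|f|\le R$.

Write $\dot p-f=\sum\alpha_ja_j$ using linearly independent generators of $K^+$, as Carathéodory's theorem allows. Only finitely many cones and sets of generators occur. Hence the $\alpha_j$ can be chosen measurable and bounded by a constant multiple of $|\dot p-f|$.

For $j\notin J$ put $\eta_j=0$ and $b_j=\alpha_j/(a_j\cdot p)$. For $j\in J$ put $b_j=|\alpha_j|/\delta$ and $\eta_j=\delta\operatorname{sign}\alpha_j-a_j\cdot p$. In both cases $0\le b_j\le|\alpha_j|/\delta$, so $b_j$ is summable, and (5.1) holds.

After reversal of time, $(p-\tilde p)/(2\delta)$ satisfies the assumptions of Proposition 1(i). This gives the first estimate in (5.3). The second is Proposition 1(ii). ∎

### 5.2. The limit multiplier

Choose small $\delta_i>0$ with $\sum\delta_i<\infty$, and let $\lambda_i,p_i,c_i,\xi_i,y_i$ be given by Proposition 2. Then $\xi_i\to x_*$ in $L^\infty$, and $y_i\to\dot x_*$ in $L^1$ and almost everywhere.

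Apply Proposition 3 on $[0,1]$. By (4.1), (5.2) and (5.3), the arcs $\tilde p_i$ are uniformly bounded and have uniformly bounded variation. By Helly's theorem we may assume that $\lambda_i\to\lambda$ and that $\tilde p_i$ converges at every point to a function $p$ of bounded variation. By (5.3),

$$p_i(t)\to p(t)\qquad\text{for every }t\in[0,1].\tag{5.6}$$

In particular, the functions $R_i$ of (5.1) converge to $k|p|$ in $L^1$.

Proposition 1(iii) gives $|\tilde p_i(t)|\le|\tilde p_i(t')|+\int_t^{t'}R_i\,d\tau$ for $t\le t'$. Passing to the limit and using Gronwall's lemma, we obtain the estimate in (a). If $p(1)=0$, then $p\equiv0$, and

$$\|p_i\|_\infty\le|p_i(1)|+\|R_i\|_1+2C_{\mathcal A}\delta_i\to0.$$

In this case (4.1) forces $\lambda\ge1/2$. This proves (a). Assertion (b) follows from (4.2) and (5.6).

Taking $\xi'=\xi_i(t)$ in (4.3), we get for almost every $t$

$$p_i(t)\cdot(y'-y_i(t))\le\delta_i|y'-y_i(t)|\qquad\text{for all }y'\in F(t,\xi_i(t)).$$

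Under (U), every element of $F(t,x_*(t))$ is a limit of such vectors $y'$, and (1.3) follows. Under (C), the same inequality gives

$$H(t,\xi_i(t),p(t))\le p_i(t)\cdot y_i(t)+k_0(t)\big(2\delta_i+|p_i(t)-p(t)|\big),$$

and (2.4) follows. This proves (c).

### 5.3. The Euler inclusion

Let $\Delta$ be a closed interval on which the dissipativity hypothesis holds for some finite set of directions. In this subsection $\mathcal A,\varepsilon,\beta,k$ denote the data of that hypothesis. For large $i$, apply Proposition 3 on $\Delta$ to obtain $f_i,b_{ij},\eta_{ij},\tilde p_i$. By (5.3) and (5.6), $\tilde p_i\to p$ everywhere on $\Delta$. Passing to further subsequences does not change $p$, so the argument below proves both statements of (d).

*Jumps.* Proposition 1(iii) and the compactness of $\mathcal M$ give

$$\rho(p(t),\mathcal Mp(t'))\le\int_t^{t'}k|p|\,d\tau\qquad\text{for }t\le t'\text{ in }\Delta.$$

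Letting $t\uparrow t'$ or $t'\downarrow t$, we obtain (2.3).

*Decomposition of $dp$.* Put $\alpha_{ij}=b_{ij}(a_j\cdot\tilde p_i)$. The sequence $g_i=(f_i,\alpha_{i1},\dots,\alpha_{im})$ is bounded in $L^1$ by (5.1) and (5.3). The $f_i$ are uniformly integrable, because $|f_i|\le R_i$ and $R_i$ converges in $L^1$.

Let $E_i$ be the sets given by the biting lemma. Along a subsequence,

$$g_i\mathbf 1_{\Delta\setminus E_i}\to(f,\alpha_1,\dots,\alpha_m)\ \text{ weakly in }L^1,$$

$$\alpha_{ij}\mathbf 1_{E_i}\,dt\to d\nu_j,\qquad|\dot{\tilde p}_i|\,dt\to d\pi\quad\text{weak}^*\text{ as measures on }\Delta.$$

Since $f_i\mathbf 1_{E_i}\to0$ in $L^1$, equation (5.2) yields

$$dp=w\,dt+\sum_ja_j\,d\nu_j,\qquad w=f+\sum_j\alpha_ja_j.$$

Let $\mu_j$ be the nonatomic part of $\nu_j$. This gives the equality in (2.1).

*Signs.* Suppose that $t$ is not an atom of $\pi$ and that $a_j\cdot p(t)>0$. Choose a closed interval $U$, a neighborhood of $t$ in $\Delta$, with $\pi(U)<\frac12a_j\cdot p(t)$. For large $i$ the variation of $\tilde p_i$ on $U$ is less than $a_j\cdot\tilde p_i(t)$. Hence $\alpha_{ij}\ge0$ on $U$, and so $\mu_j\ge0$ on the relative interior of $U$.

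The case $a_j\cdot p(t)<0$ is symmetric. Countably many such neighborhoods cover all the points concerned, and the atoms of $\pi$ form a countable set, which is $|\mu_j|$-null. This proves (2.2).

*The inclusion for $w$.* Almost every $t$ belongs to only finitely many $E_i$. By the last fact in Section 3.1, for almost every $t$ the vector $w(t)$ is a convex combination of vectors $\bar w=\lim\dot{\tilde p}_i(t)$, each limit being taken along a subsequence on which $g_i(t)$ converges. It suffices to show that every such $\bar w$ lies in $W(t,p(t))$.

By (5.1) and (5.2),

$$\dot p_i-\dot{\tilde p}_i=\sum_jb_{ij}\big(a_j\cdot(p_i-\tilde p_i)+\eta_{ij}\big)a_j.$$

If $a_j\cdot p(t)\neq0$, then $b_{ij}(t)=\alpha_{ij}(t)/(a_j\cdot\tilde p_i(t))$ is bounded along the subsequence, and the $j$th term tends to zero. The other terms lie in $Y(p(t))$. Hence

$$\rho\big(\dot p_i(t)-\bar w,\,Y(p(t))\big)\to0.$$

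On the other hand, (4.3) and the rules of Section 3.1 give

$$(\dot p_i(t),p_i(t))\in N_F(t,\xi_i(t),y_i(t))+\delta_i(B\times B).$$

Since $(\xi_i(t),y_i(t),p_i(t))\to(x_*(t),\dot x_*(t),p(t))$, we conclude that $\bar w\in W(t,p(t))$. Theorem 1 is proved. ∎

## 6. The one-sided condition with a margin. Proof of Theorem 2

By an $r$-net we mean a finite subset of the unit sphere that comes within distance $r$ of every unit vector.

**Proposition 4.** *If (M) holds and $\mathcal A$ is a $(c/6)$-net, then (D$_{\mathcal A}$) holds on $[0,1]$ with $k$ and $\beta$ divided by $1-c$.*

*Proof.* Let $h\neq0$. We first show that

$$d\cdot h\ge c|d||h|\quad\Longrightarrow\quad d\in D(h).\tag{6.1}$$

We may assume $|d|=1$. Every $a\in\mathcal A$ with $|a-d|<c$ satisfies $a\cdot h>0$, so it suffices to show that these vectors generate a cone containing $d$.

If they do not, there is a unit vector $u$ with $u\cdot d>0\ge u\cdot a$ for all of them. Let $d'$ be the normalization of $d+(c/4)u$. Then $|d'-d|\le c/2$ and $u\cdot d'\ge c/5$. An element $a\in\mathcal A$ within $c/6$ of $d'$ satisfies $|a-d|<c$ and $u\cdot a>0$, a contradiction.

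Now take $x\ne x'$ and $y,y'$ as in (M). Put $h=x'-x$ and

$$\theta=\frac{k(t)+\beta|y-\dot x_*(t)|}{1-c},\qquad d=y-y'+\theta h.$$

By (M),

$$d\cdot h\ge c|y-y'||h|+c\theta|h|^2\ge c|d||h|.$$

So $y=y'-\theta h+d$ with $d\in D(h)$, as required. ∎

*Proof of Theorem 2.* Perturbing $n$ copies of a $(c/12)$-net, we obtain $(c/6)$-nets $\mathcal A_1,\dots,\mathcal A_n$ such that any $n$ vectors, one from each net, are linearly independent. Apply Theorem 1 with $\mathcal A_1$. By (d), the resulting $p$ is an Euler arc on $[0,1]$ relative to every $\mathcal A_r$.

A nonzero vector cannot be orthogonal to an element of each net. Hence $\{t:p(t)\ne0\}$ splits into Borel sets $T_1,\dots,T_n$ such that $a\cdot p(t)\neq0$ for all $t\in T_r$ and $a\in\mathcal A_r$.

On $T_r$ use the representation (2.1) relative to $\mathcal A_r$, and put $d\nu=\sum_ja_j\,d\mu_j$. There $Y(p(t))=\{0\}$, so $W(t,p(t))$ is the set in (1.2). Also $p\cdot d\nu\ge0$ by (2.2).

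By (a), the set $\{t:p(t)=0\}$ is an interval or is empty. Thus $d^cp$ vanishes on it, and we take $w=0$ and $\nu=0$ there. The assertion about jumps follows from (2.3), and the remaining assertions are contained in Theorem 1. ∎

## 7. Applications and examples

### 7.1. Systems with monotone damping

Let $G$ be measurable, with nonempty closed values, and Lipschitz in $x$ for the Hausdorff distance with a summable constant. Consider

$$F(t,x)=G(t,x)-\sum_{j=1}^m\psi_j(a_j\cdot x)\,a_j.$$

If the $\psi_j$ are continuous and nondecreasing, the increment of the sum from $x$ to $x'$ lies in $D(x'-x)$. Hence (D$_{\mathcal A}$) and (U) hold, although $G$ may be nonconvex and unbounded. For a network of identical tanks, one takes the normalized differences of coordinate vectors along the pipes, and $\psi_j(\tau)$ proportional to $\sqrt{|\tau|}\operatorname{sign}\tau$. Cycles in the network make the $a_j$ linearly dependent, which Theorem 1 allows.

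If $G$ is convex valued and integrably bounded near $x_*(\cdot)$, the $\psi_j$ may be arbitrary maximal monotone graphs with domain $\mathbb R$, such as the set-valued sign of dry friction. Then (D$_{\mathcal A}$) and (C) hold.

Suppose in either case that $\psi_j$ is locally Lipschitz away from zero. Then $a_j$ can be omitted on any closed interval where $a_j\cdot x_*(t)\ne0$. By (d), near a given instant $t$ the adjoint relation involves only the directions with $a_j\cdot x_*(t)=0$.

Finally, let $F(t,x)=G(t,x)-|x|^{-\alpha}x$ with $0<\alpha<1$. The Jacobian of $|x|^{-\alpha}x$ is symmetric, with eigenvalues between $(1-\alpha)|x|^{-\alpha}$ and $|x|^{-\alpha}$. Integration along segments gives (M) with $c=1-\alpha$, so Theorem 2 applies.

In the examples below $n=2$, $x=(x^1,x^2)$ and $e_1=(1,0)$. In 7.2, 7.3 and 7.5 we have $\mathcal A=\{e_1\}$, and $F$ does not depend on $x^2$. Relations (2.1) and (2.3) then force $p^2$ to be constant.

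### 7.2. Example: an arc at no point of which $F$ is pseudo-Lipschitz

Let $b\in\mathbb R$. Minimize $x^1(1)+x^2(1)$ subject to $x(0)=0$, with

$$F(x)=\{(u-\sqrt[3]{x^1},\ bu):\ u\in\{0,1\}\}.$$

We test $x_*\equiv0$. Here (D$_{\mathcal A}$) and (U) hold. By (a) and (b) we may take $\lambda=1$ and $p(1)=(-1,-1)$.

Near the origin the graph of $F$ is the smooth surface $x^1=-(y^1)^3$, $y^2=0$. Its normals $(w,q)$ at the origin have $q^1=0$. Thus $W(t,p)=\emptyset$ whenever $p^1\ne0$, and (2.1) gives $p(t)=(0,-1)$ almost everywhere. The maximum principle becomes $b\ge0$.

Conversely, $x^1\ge0$ on every trajectory, so $x_*$ is optimal if $b\ge0$. Theorem 1 therefore identifies exactly the values of $b$ for which $x_*$ is a minimum. The adjoint arc must jump at $t=1$.

### 7.3. Example: a singular continuous adjoint arc

Let $\chi$ be the Cantor function rescaled to $[1/3,2/3]$, equal to $0$ on the left of this interval and to $1$ on the right. Put

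$$F(x)=\big\{\big(u(2-\chi(x^1)),\ u^2/2\big):\ \tfrac12\le u\le\tfrac32\big\}.$$

Again (D$_{\mathcal A}$) and (U) hold. Let $x_*$ be the trajectory with $x_*(0)=0$ and $u\equiv1$. Minimize $x^2(1)$ subject to $x(0)=0$ and $x^1(1)=x_*^1(1)$.

Every admissible arc satisfies

$$\int_0^1u\,dt=\int_0^{x_*^1(1)}\frac{d\xi}{2-\chi(\xi)}=1,$$

so $x_*$ is optimal by Jensen's inequality. We have $p^2\equiv-\lambda$, and (1.3) gives

$$p^1(t)=\frac{\lambda}{2-\chi(x_*^1(t))}\quad\text{a.e.}$$

The mapping $F$ is constant near both ends of the arc, so $p$ is continuous there by (d). Hence $\lambda>0$. Since $x_*^1$ is bi-Lipschitz, $dp$ is a nonzero singular continuous measure. The same computation shows that no nontrivial multiplier with absolutely continuous $p$ satisfies (1.2), (1.3) and (b).

### 7.4. Example: the plain one-sided Lipschitz condition is not sufficient

Let $J$ be the rotation by a right angle. For $0<t\le1$ put

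$$F(t,x)=\{f(t,x)\},\qquad f(t,x)=-\log\big(|x|+e^{-1/t}\big)\,Jx.$$

The function $f(t,\cdot)$ is continuously differentiable, and it is bounded near the origin uniformly in $t$. So (C) holds at $x_*\equiv0$. Moreover,

$$h\cdot f_x(t,x)h\le\frac{|x|}{|x|+e^{-1/t}}\,|h|^2\le|h|^2,$$

so (1.4) holds with $k\equiv1$.

Minimize $x^1(1)$ subject to $x(0)=0$. Since $|x|$ is constant along trajectories, $x_*$ is the only admissible arc.

Suppose that the conclusion of Theorem 1 or Theorem 2 holds. Nontriviality and (b) give $p(1)=-\lambda e_1$ with $\lambda>0$. Condition (D$_\emptyset$) holds on $[t_0,1]$ for each $t_0>0$, and there (1.2) reads $\dot p=t^{-1}Jp$. Then $|\dot p|=\lambda/t$, and $p$ has infinite variation, a contradiction.

Thus (D$_{\mathcal A}$) cannot be replaced by (1.4) in Theorem 1, and $c=0$ cannot be allowed in Theorem 2.

### 7.5. Example: (U) and (C) cannot both be omitted

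Let

$$F(x)=\{-\operatorname{sign}x^1\}\times\{0,1\}\ \ (x^1\ne0),\qquad F(x)=\big(\{-1,1\}\times\{0,1\}\big)\cup\{(0,0)\}\ \ (x^1=0).$$

The graph is closed, and (D$_{\mathcal A}$) holds with $k=0$ and $\beta=0$. Minimize $-x^2(1)$ subject to $x(0)=0$.

Along a trajectory $|x^1|$ cannot increase. So $x^1\equiv0$, the velocity is $(0,0)$ almost everywhere, and $x_*\equiv0$ is the only admissible arc.

A multiplier as in Theorem 1 would have $p^2\equiv\lambda>0$. All points of the graph near the origin have $x^1=0$, and there $H(x,p)=|p^1|+\lambda>0$. Hence both (1.3) and (2.4) fail.
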